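\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,stmaryrd}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Tight $(1-1/e)$-Approximation for\\ Stochastic Multi-round Submodular Optimization with Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stochastic Budgeted Multi-round Submodular Maximization (SBMSm), one budget must be spent on a sequence of independent adaptive submodular maximization problems, and a round cannot be revisited once it has been left. Auletta, Ferraioli and Vinci gave a $\frac12(1-1/e-\epsilon)\approx 0.316$-approximation under a strengthened form of adaptive submodularity, and asked for the best factor achievable in polynomial time.

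We answer this question with a polynomial-time $(1-1/e)\approx 0.632$-approximation that needs only ordinary adaptive submodularity. No larger constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The policy selects items greedily, and leaves a round when the expected gain falls below a price computed by dynamic programming. We also study policies that split the budget in advance. Under the strengthened assumption we raise their guarantee from $0.316$ to $0.384$. Without it, we show that the budget-adaptivity gap for $T$ rounds is exactly $T$.
\end{abstract}

\noindent{\bf Keywords:} Adaptive Submodularity; Approximation Algorithms; Stochastic Dynamic Programming.

\section{Introduction}

Suppose that an advertiser runs a sequence of campaigns on a social network and pays for all of them from one budget. In each campaign she picks a seed, watches how far its influence spreads \cite{KKT}, and then decides whether to buy another seed or to keep the money for later. A single campaign is well understood, since the adaptive greedy policy collects a $1-1/e$ fraction of the optimum \cite{GK}. With several campaigns she must also decide when to move on, and she must do so before seeing how the later campaigns will unfold.

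Auletta, Ferraioli and Vinci \cite{AFV} formalized this task as \emph{Stochastic Budgeted Multi-round Submodular Maximization} (SBMSm), a problem that contains the multi-round versions of influence maximization and stochastic probing. Their main theorem gives a $\frac12(1-1/e-\epsilon)$-approximation for objective functions that are \emph{strongly} adaptive submodular. The known hardness bound is $1-1/e$ \cite{Feige}, and closing the gap between the two is their first open problem. We close it here.

\paragraph{Related Works.}
The closest work is \cite{AFV}, whose factor is, to our knowledge, the best previously known for SBMSm. Their policy is \emph{partially adaptive}: the share of the budget of each round is fixed at the start. They place the worst-case loss of this restriction, called the \emph{budget-adaptivity gap}, between $e/(e-1)$ and $2$. They also give an exact dynamic program, which takes exponential time in general, and point out that solving each of its $T$ stages within a factor $\rho$ may guarantee only $\rho^T$ overall.

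When all item states are independent, the non-adaptive policy of Asadpour and Nazerzadeh \cite{AN} can be executed round by round, and this gives $1-1/e-\epsilon$ for that special case. SBMSm allows the states within a round to be correlated, as they are in influence maximization. For correlated states, Golovin and Krause \cite{GK} analyze the greedy policy with a fixed number of items, and Esfandiari, Karbasi and Mirrokni \cite{EKM} with a prescribed expected number. These results do not settle SBMSm: greedy on the union of the rounds jumps back and forth in time, and a budget that holds in expectation can be exceeded. Sun et al.\ \cite{SHYC} study multi-round influence maximization with a separate budget for each round. Pan et al.\ \cite{Pan} combine greedy choices with dynamic programming in a different model, where the population of a round is recruited by the previous one.

We borrow two further ideas. The first comes from revenue management, where the value of the remaining inventory is often concave and its increments serve as acceptance thresholds. Our recursion has the form of the one of Vulcano, van Ryzin and Maglaras \cite{VRM}. The second is a guarantee of the form ``$(1-1/e)\cdot{}$value${}-{}$cost'', due for linear costs to Sviridenko, Vondr\'ak and Ward \cite{SVW}. Feldman \cite{Feldman} and Harshaw et al.\ \cite{HFWK} obtain it by scaling the objective with a factor that grows exponentially over time. Tang and Yuan \cite{TY} carry this method to adaptive submodular functions, again with linear costs.

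\paragraph{Our Contribution.}
Our main result (Theorem~\ref{thm:main}) is a polynomial-time policy for SBMSm with approximation factor $1-1/e$. It uses the same sampling oracle as \cite{AFV}, never exceeds the budget, and does not need strong adaptive submodularity. The factor is optimal (Remark~\ref{rem:hard}).

The policy regards the future value given up by spending budget as a cost. If items are selected greedily in all later rounds, this cost is a \emph{convex} function of the number of items selected now. We prove that, for every convex cost, a suitably stopped greedy policy earns a net value of at least $1-1/e$ times the expected gain of any competitor, minus the expected cost of that competitor (Lemma~\ref{lem:single}). The cost enters with coefficient one, so the factor $1-1/e$ does not compound over the rounds.

The difficulty in this inequality is that the competitor selects a random number of items, which is correlated with the observations of the greedy policy. The classical analysis takes a weighted sum of one inequality per greedy step, with weights that depend on that number. We can only use weights determined by past observations. Our main technical step (Lemma~\ref{lem:weights}) constructs weights online that work for all sizes of the competitor at once.

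Two further results concern partial adaptivity. Under strong adaptive submodularity, the greedy allocation scheme of \cite{AFV} achieves a factor $0.384$ (Theorem~\ref{thm:partial}). Under ordinary adaptive submodularity, the budget-adaptivity gap equals the number of rounds (Theorem~\ref{thm:gap}). Hence no partially adaptive policy has a constant factor in the generality of our main theorem.

\section{Model and Definitions}

We use the model of \cite{AFV}. For integers $k_1,k_2$ we write $\iv{k_1,k_2}:=\{k_1,\dots,k_2\}$ and $[k]:=\iv{1,k}$.

\subsection{Instances and Policies}

An instance $I=(T,B,V,H,(\mathcal P_t)_{t\in[T]},(f_t)_{t\in[T]})$ consists of $T\ge2$ rounds, a set $V$ of $n\ge 2$ items, an integer budget $B$ with $1\le B<nT$, and a finite set $H=\times_{v\in V}H(v)$ of \emph{states}. Round $t$ has an objective function $f_t:2^V\times H\to\mathbb R_{\ge0}$ and a hidden state $\eta_t\sim\mathcal P_t$. The states of different rounds are independent. The \emph{local states} $\eta_t(v)$ of one round may be correlated.

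A \emph{policy} visits the rounds in order. In round $t$ it selects items one at a time, observing $\eta_t(v)$ for each selected $v$, until it chooses to move on. It selects at most $B$ items in total. If $S^t$ is the set selected in round $t$, the value of the policy $\pi$ is $\sigma(\pi):=\E[\sum_t f_t(S^t,\eta_t)]$, where the expectation covers the states and the random choices of $\pi$. We write $\OPT$ for the largest value of a policy, and call $\pi$ \emph{$\alpha$-approximate} if $\sigma(\pi)\ge\alpha\cdot\OPT$. A policy is \emph{partially adaptive} if it fixes $|S^1|,\dots,|S^T|$ before its first observation.

\subsection{Properties of the Objective Functions}

A \emph{partial state} $\ps S$ assigns a local state to each item of $S\subseteq V$. We consider only partial states of positive probability. We write $\ps S\preceq\ps{S'}$ if $\ps{S'}$ extends $\ps S$, and define
\[
\Delta_t(v\mid\ps S):=\E\big[f_t(S\cup\{v\},\eta_t)-f_t(S,\eta_t)\ \big|\ \ps S\preceq\eta_t\big].
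\]
Throughout the paper we make the following assumptions.
\begin{itemize}
\item \emph{Monotonicity:} $f_t(S,\eta)\le f_t(S',\eta)$ whenever $S\subseteq S'$.
\item \emph{Adaptive submodularity} \cite{GK}: $\Delta_t(v\mid\ps S)\ge\Delta_t(v\mid\ps{S'})$ whenever $\ps S\preceq\ps{S'}$.
\item \emph{Polynomial boundedness:} we are given $\lambda,\Lambda>0$, with $\Lambda$ and $1/\lambda$ polynomial in the size of $I$. Adding one item never increases any $f_t$ by more than $\Lambda$, and $\E[f_t(\{v\},\eta_t)]\ge\lambda$ for some $t$ and $v$. In particular, $\OPT\ge\lambda$.
\item \emph{Oracle access:} in polynomial time we can evaluate $f_t$, and sample from $\mathcal P_t$ conditioned on a partial state.
\end{itemize}
The guarantee of \cite{AFV} requires one more property, which we use only in Section~\ref{sec:partial}. Let $\OPT_t(k)$ be the largest expected value of $f_t$ under a single-round policy that selects at most $k$ items.

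\begin{definition}[\cite{AFV}]\label{def:strong}
An adaptive submodular function $f_t$ is \emph{strongly adaptive submodular} if, for each $k\ge1$ and conditioned on any partial state $\ps S$, adaptively adding at most $k$ items to $S$ increases $f_t$ by at most $\OPT_t(k)$ in expectation.
\end{definition}

\subsection{The Optimal Value}

From now on we omit the argument $\eta_t$, so that $f_t(S)$ is a random variable. Let $g_t(S):=f_t(S)-f_t(\emptyset)\ge0$ be the \emph{gain} of $S$, and put $C_t:=\E[f_t(\emptyset)]$ and $C:=\sum_tC_t\ge 0$. Let $R(t,b)$ be the largest expected total gain in rounds $t,\dots,T$ with budget $b$. Then $\OPT=C+R(1,B)$. Since the rounds are independent, $R$ satisfies the Bellman equation (see also \cite{AFV})
\begin{equation}\label{eq:bellman}
R(T+1,b)=0,\qquad R(t,b)=\max\ \E\big[g_t(O)+R(t+1,b-|O|)\big].
\end{equation}
Here the maximum is over deterministic single-round policies for round $t$ whose output $O=O(\eta_t)$ always has at most $b$ items.

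\section{Fully Adaptive Approximation Algorithm}\label{sec:main}

Given an accuracy $\epsilon\in(0,1)$, we set
\[
\delta:=\frac{\epsilon\lambda}{4nT},\qquad q:=\left\lceil\frac{Bn^2\Lambda^2}{\delta^2}\right\rceil .
\]
For an integer $k\ge1$ we also define the following quantity, which decreases with $k$:
\[
\alpha_k:=1-\frac{2k}{e(2k+1)}=1-\frac1e+\frac1{e(2k+1)}.
\]

\subsection{Single-Round Greedy Runs}

A \emph{greedy run} for round $t$ starts from $S_0=\emptyset$ and has $n$ steps. Step $j$ consists of two parts.
\begin{enumerate}
\item[(a)] For each $v\notin S_{j-1}$, draw $q$ fresh states from $\mathcal P_t$ conditioned on the observed partial state $\ps{S_{j-1}}$. Let $\tilde\Delta_j(v)$ be the average, over these states, of the increase of $f_t$ caused by adding $v$ to $S_{j-1}$. The \emph{candidate} $v_j$ maximizes $\tilde\Delta_j$, with ties broken in a fixed order. Its \emph{score} is $Y_j:=\min_{i\le j}\tilde\Delta_i(v_i)$.
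\item[(b)] Select $v_j$, observe its local state, and set $S_j:=S_{j-1}\cup\{v_j\}$.
\end{enumerate}
The score is known before the candidate is paid for. A whole run can be \emph{simulated}, without spending budget, on a state sampled from $\mathcal P_t$.

Let $\F_j$ be the history of the run up to the end of part (a) of step $j$. A given history has the same probability under all states that extend $\ps{S_{j-1}}$, and probability zero under the others. Thus, given $\F_j$, the state $\eta_t$ follows $\mathcal P_t$ conditioned on $\ps{S_{j-1}}$. The history $\F_j$ determines $v_j$, $Y_j$ and the two quantities
\[
M_j:=\max_{v\in V}\Delta_t(v\mid\ps{S_{j-1}}),\qquad D_j:=\Delta_t(v_j\mid\ps{S_{j-1}})\le M_j .
\]
Consequently, for every random variable $a$ determined by $\F_j$,
\begin{equation}\label{eq:tower}
\E\big[a\cdot(g_t(S_j)-g_t(S_{j-1}))\big]=\E[a\cdot D_j].
\end{equation}

\begin{proposition}\label{prop:run}
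Every greedy run satisfies $\Lambda\ge Y_1\ge\dots\ge Y_n\ge0$. Moreover, there is a random variable $Z\ge0$ with $\E[Z]\le\delta$ such that $M_j-Z\le Y_j\le D_j+Z$ for all $j\in[n]$.
\end{proposition}
\begin{proof}
The first claim is immediate from the definition of the scores. Let $Z$ be the largest error $|\tilde\Delta_j(v)-\Delta_t(v\mid\ps{S_{j-1}})|$ of the run. There are at most $n^2$ estimates. Conditioned on the earlier steps, each is unbiased and has variance at most $\Lambda^2/q$. Hence $\E[Z]^2\le\E[Z^2]\le n^2\Lambda^2/q\le\delta^2$.

We have $Y_j\le\tilde\Delta_j(v_j)\le D_j+Z$. Selected items have increment zero, so $M_i$ is attained by an item outside $S_{i-1}$, and therefore $\tilde\Delta_i(v_i)\ge M_i-Z$. For $i\le j$, adaptive submodularity gives $M_i\ge M_j$. Taking the minimum over $i\le j$ yields $Y_j\ge M_j-Z$.
\end{proof}

\subsection{Pricing the Budget}

A \emph{concave table} is a function $W:\iv{0,B}\to\mathbb R$ with $W(0)=0$ whose increments $w_b:=W(b)-W(b-1)$ satisfy $w_1\ge\dots\ge w_B\ge0$. For a vector $y$ with $y_1\ge\dots\ge y_n\ge0$, define
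\begin{equation}\label{eq:merge}
(y\oplus W)(b):=\max_{m\in\iv{0,\min\{n,b\}}}\Big\{\sum_{j\le m}y_j+W(b-m)\Big\}.
\end{equation}
The next fact is standard in revenue management (cf.\ \cite{VRM}).

\begin{proposition}\label{prop:merge}
If $W$ is a concave table, so is $y\oplus W$. The indices $j\le\min\{n,b\}$ with $y_j\ge w_{b-j+1}$ form a possibly empty prefix $[m]$, and this $m$ attains the maximum in \eqref{eq:merge}.
\end{proposition}
\begin{proof}
Both lists $y_1,\dots,y_n$ and $w_1,\dots,w_B$ are sorted, so $(y\oplus W)(b)$ is the sum of the $b$ largest entries of their concatenation. This proves the first claim. Passing from $m=j-1$ to $m=j$ changes the expression in \eqref{eq:merge} by $y_j-w_{b-j+1}$. This difference is non-increasing in $j$, which proves the second claim.
\end{proof}

\subsection{Multi-Round Adaptive Policy}

Our policy ${\sf PriceGr}_\epsilon$ is given in Algorithm~\ref{alg}. It first computes, backwards in time, an estimate $W_t(b)$ of its own gain from round $t$ onwards when $b$ units of budget remain. Averages of concave tables are concave tables, so every $W_t$ is one by Proposition~\ref{prop:merge}. The policy then follows a greedy run in each round for as long as the score covers the price of one unit of budget.

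\begin{algorithm}[ht]
\caption{${\sf PriceGr}_\epsilon$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an instance $I$ of SBMSm;
\STATE $W_{T+1}(b)\leftarrow0$ for all $b\in\iv{0,B}$;
\FOR{$t=T,\dots,1$}
\STATE simulate $q$ fresh independent greedy runs for round $t$, with score vectors $y^1,\dots,y^q$;
\STATE $W_t\leftarrow\frac1q\sum_{\ell=1}^q\,(y^\ell\oplus W_{t+1})$;
\ENDFOR
\STATE $b\leftarrow B$;
\FOR{$t=1,\dots,T$}
\STATE start a greedy run on the true state $\eta_t$, and set $j\leftarrow1$;
\WHILE{$j\le n$ and $b\ge1$}
\STATE compute the candidate $v_j$ and its score $Y_j$;
\STATE {\bf if} $Y_j<W_{t+1}(b)-W_{t+1}(b-1)$ {\bf then} leave round $t$;
\STATE {\bf else} select $v_j$, observe $\eta_t(v_j)$, and set $b\leftarrow b-1$, $j\leftarrow j+1$;
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Factor and Time-Complexity}

\begin{theorem}\label{thm:main}
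Let $I$ be an instance of SBMSm, whose objective functions need not be strongly adaptive submodular, and let $K:=\min\{n,B\}$. The policy ${\sf PriceGr}_\epsilon$ is $(\alpha_K-\epsilon)$-approximate and runs in time polynomial in the size of $I$ and $1/\epsilon$. In particular, for $\epsilon=\frac1{3(2K+1)}$ it is a $(1-1/e)$-approximate policy that runs in time polynomial in the size of $I$.
\end{theorem}
\begin{proof}
The policy selects an item only when $b\ge1$, so it respects the budget. It performs at most $T(q+1)$ greedy runs, each with $O(n^2q)$ oracle calls, and spends $O(TqBn)$ further arithmetic operations on the tables. By polynomial boundedness, $q$ is polynomial in the size of $I$ and $1/\epsilon$. This proves the bound on the running time.

We turn to the approximation factor. Fix the tables $W_1,\dots,W_{T+1}$. With $Y$ denoting the score vector of a fresh greedy run for round $t$, define
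\[
\widehat W_t(b):=\E\big[(Y\oplus W_{t+1})(b)\big],\qquad
\zeta_t:=\max_{b\in\iv{0,B}}|W_t(b)-\widehat W_t(b)|,\qquad
\Gamma_t:=\sum_{t'=t}^T(n\delta+\zeta_{t'}).
\]
Let $U_t(b)$ be the expected gain of the policy in rounds $t,\dots,T$, for these tables, if it enters round $t$ with budget $b$. The proof has three parts.

\begin{enumerate}
\item \emph{The tables approximate the optimum.} We claim that
\begin{equation}\label{eq:part1}
W_t(b)\ge\alpha_K R(t,b)-\Gamma_t .
\end{equation}
We use backward induction on $t$. The cases $t=T+1$ and $b=0$ are trivial. Otherwise let $k:=\min\{n,b\}\le K$, and let $O$ be the output of a policy attaining the maximum in \eqref{eq:bellman}. The function $c(m):=-W_{t+1}(b-m)$ is convex on $\iv{0,k}$. Lemma~\ref{lem:single} below, the inequality $\alpha_k\ge\alpha_K$ and the induction hypothesis give
\begin{align*}
\widehat W_t(b)&\ge\alpha_K\E[g_t(O)]+\E\big[W_{t+1}(b-|O|)\big]-n\delta\\
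&\ge\alpha_K\E\big[g_t(O)+R(t+1,b-|O|)\big]-\Gamma_{t+1}-n\delta\\
&=\alpha_KR(t,b)-\Gamma_{t+1}-n\delta .
\end{align*}
Since $W_t(b)\ge\widehat W_t(b)-\zeta_t$, inequality \eqref{eq:part1} follows.

\item \emph{The policy collects the value in the tables.} We claim that
\begin{equation}\label{eq:part2}
U_t(b)\ge W_t(b)-\Gamma_t .
\end{equation}
Again we use backward induction, starting from the trivial case $t=T+1$. In round $t$ the policy selects the first $\tau$ items of a greedy run, for some random $\tau$. For the analysis we continue this run to its end. The event $\{\tau\ge j\}$ is determined by $\F_j$, so \eqref{eq:tower} gives $\E[g_t(S_\tau)]=\E[\sum_{j\le\tau}D_j]$. By Proposition~\ref{prop:merge}, $\tau$ attains the maximum that defines $(Y\oplus W_{t+1})(b)$. The independence of the rounds, Proposition~\ref{prop:run} and the induction hypothesis now yield
\begin{align*}
U_t(b)&=\E\Big[\sum_{j\le\tau}D_j+U_{t+1}(b-\tau)\Big]\\
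&\ge\E\Big[\sum_{j\le\tau}Y_j+W_{t+1}(b-\tau)\Big]-n\delta-\Gamma_{t+1}\\
&=\widehat W_t(b)-n\delta-\Gamma_{t+1}\ \ge\ W_t(b)-\Gamma_t .
\end{align*}

\item \emph{The sampling error is small.} We now take expectations over the tables. Given $W_{t+1}$, the value $W_t(b)$ is the average of $q$ independent variables with mean $\widehat W_t(b)$, all lying in $[W_{t+1}(b),W_{t+1}(b)+n\Lambda]$. There is no error at $b=0$. Summing the variances over $b\in[B]$ gives $\E[\zeta_t^2]\le Bn^2\Lambda^2/q\le\delta^2$. Therefore $\E[\zeta_t]\le\delta$, and
\begin{equation}\label{eq:part3}
2\,\E[\Gamma_1]\le2T(n+1)\delta\le4nT\delta=\epsilon\lambda\le\epsilon\cdot\OPT .
\end{equation}
\end{enumerate}
Combining \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3}, we obtain
\[
\sigma({\sf PriceGr}_\epsilon)=C+\E[U_1(B)]\ge C+\alpha_KR(1,B)-2\,\E[\Gamma_1]\ge(\alpha_K-\epsilon)\OPT .
\]
The last statement of the theorem holds because $e<3$.
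\end{proof}

\begin{remark}\label{rem:hard}
The constant $1-1/e$ is optimal. Feige \cite{Feige} proved that, for every constant $\gamma>0$, it is NP-hard to approximate maximum coverage within $1-1/e+\gamma$. Maximum coverage is the case of SBMSm in which $|H|=1$, $f_1$ is a coverage function and the other objective functions are zero. A randomized polynomial-time policy with a constant factor above $1-1/e$ could be repeated, keeping the best outcome, and would give $\mathrm{NP}\subseteq\mathrm{BPP}$. These instances are strongly adaptive submodular, so the threshold is $1-1/e$ both with and without that assumption.
\end{remark}

\subsection{Technical Lemmas}

It remains to prove Lemma~\ref{lem:single}. Fix a round $t$, a greedy run, and a deterministic single-round policy $\pi$. We run $\pi$ on the same state $\eta_t$ as the greedy run, and denote its output by $O$. The first lemma is a form of the data-dependent bound of Golovin and Krause \cite{GK}.

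\begin{lemma}\label{lem:cert}
For every $j\in[n]$ we have $\E[g_t(O)\mid\F_j]\le\E\big[g_t(S_{j-1})+|O|\cdot M_j\ \big|\ \F_j\big]$.
\end{lemma}
\begin{proof}
Condition on $\F_j$. This fixes $S:=S_{j-1}$, $\ps S$ and $M_j$, and conditions $\eta_t$ on $\ps S\preceq\eta_t$. Let $o_h$ be the $h$-th item selected by $\pi$, and let $O_h:=\{o_1,\dots,o_h\}$. By monotonicity,
\[
g_t(O)\le g_t(S\cup O)=g_t(S)+\sum_{h=1}^{|O|}\big(g_t(S\cup O_h)-g_t(S\cup O_{h-1})\big).
\]
Consider a node of the decision tree of $\pi$ at which the $h$-th item is selected, and which is reached with positive conditional probability. The node fixes $\ps{O_{h-1}}$ and $o_h$, and it is reached exactly when $\ps{O_{h-1}}\preceq\eta_t$. Given that it is reached, the $h$-th summand has expectation
\[
\Delta_t(o_h\mid\ps{S\cup O_{h-1}})\le\Delta_t(o_h\mid\ps S)\le M_j ,
\]
by adaptive submodularity. The probabilities of reaching these nodes, summed over all nodes and all $h$, add up to $\E[\,|O|\mid\F_j]$. The claim follows.
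\end{proof}

The next lemma is deterministic, and provides the weights with which we combine these inequalities. The function $u$ in its proof is a variant of the scaling factor of \cite{Feldman,HFWK}. The new ingredient is that each step advances the argument of $u$ by an amount chosen from the cost function and the current increment.

\begin{lemma}\label{lem:weights}
Let $k\ge1$ and let $c:\iv{0,k}\to\mathbb R$ be convex. There is a rule that assigns weights $\mu_1,\dots,\mu_k\ge0$ to every sequence $x_1,\dots,x_k\ge0$ so that the following hold, where $s_m:=\sum_{j\le m}x_j$:
\begin{itemize}
\item[(i)] $\mu_j$ depends only on $x_1,\dots,x_j$, and $\sum_{j=1}^k\mu_j=\alpha_k$;
\item[(ii)] for every $N\in\iv{0,k}$,
\[
\sum_{j=1}^k\mu_j\,(s_{j-1}+Nx_j)-c(N)\le\max_{m\in\iv{0,k}}\{s_m-c(m)\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The scaling function.} Let $\kappa:=1+\frac1{2k}$, and define $u:[0,1]\to\mathbb R$ by
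\[
u(r):=\begin{cases}e^{\kappa r-1}/\kappa&\text{if }r\le1/\kappa,\\ r&\text{if }r\ge1/\kappa.\end{cases}
\]
This function is continuous and increasing, with $u(0)=1-\alpha_k$ and $u(1)=1$. It satisfies $(\ln u)'\le\kappa$, and also $u(r)\ge r$ because $e^{z-1}\ge z$. For $0\le r<r'\le1$ and $\theta:=r'-r$, we claim that
\begin{equation}\label{eq:u}
u(r')-u(r)\le\theta\,u(r')\qquad\text{if } r'=1\text{ or }\theta\ge1/k .
\end{equation}
For $r'=1$ this is the inequality $u(r)\ge r$. Otherwise $1/k\le\theta<1$, and so $\kappa\theta\le\theta+\theta^2/2\le-\ln(1-\theta)$. Then $u(r)/u(r')\ge e^{-\kappa\theta}\ge1-\theta$, which is \eqref{eq:u}.

\medskip\noindent\emph{The weights.} Extend $c$ to $[0,k]$ by linear interpolation, and let $c_1\le\dots\le c_k$ be its slopes. For a real number $p$, the maximizers of $z\mapsto pz-c(z)$ on $[0,k]$ form the interval $[d^-(p),d^+(p)]$, where
\[
d^-(p):=|\{i:c_i<p\}|,\qquad d^+(p):=|\{i:c_i\le p\}| .
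\]
The function $d^-$ is non-decreasing and left-continuous, and $d^-(p')\le d^+(p)$ for all $p'$ close enough to $p$. Set $r_0:=0$ and, for $j\in[k]$,
\begin{equation}\label{eq:clock}
r_j:=\max\big\{r\in[r_{j-1},1]\ :\ (r-r_{j-1})\cdot d^-(u(r)x_j)\le1\big\}.
\end{equation}
The maximum exists because the product in \eqref{eq:clock} is zero at $r=r_{j-1}$, and is non-decreasing and left-continuous in $r$. Define
\[
\mu_j:=u(r_j)-u(r_{j-1}),\qquad\theta_j:=r_j-r_{j-1},\qquad p_j:=u(r_j)x_j .
\]
Since $d^-\le k$, each $j$ satisfies $r_j=1$ or $\theta_j\ge1/k$. Hence $r_k=1$ and $\sum_j\mu_j=u(1)-u(0)=\alpha_k$. As $r_j$ depends only on $x_1,\dots,x_j$, this proves (i).

\medskip\noindent\emph{Proof of (ii).} Let $J$ be the first index with $r_J=1$. Then $\mu_j=0$ for $j>J$, the numbers $\theta_1,\dots,\theta_J$ are positive with sum $1$, and $p_J=x_J$. For each $j\le J$ we choose a maximizer $z_j$ of $p_jz-c(z)$ on $[0,k]$.
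\begin{itemize}
\item Let $j<J$. By \eqref{eq:clock} we have $\theta_jd^-(p_j)\le1$. The constraint in \eqref{eq:clock} fails for every $r\in(r_j,1]$, and letting $r$ decrease to $r_j$ gives $\theta_jd^+(p_j)\ge1$. So we can take $z_j:=1/\theta_j$.
\item For $j=J$ take $z_J:=d^-(p_J)$. By \eqref{eq:clock}, the number $\rho:=\theta_Jz_J$ lies in $[0,1]$.
\end{itemize}
Thus $\sum_{j\le J}\theta_jz_j=J-1+\rho$. For $j\le J$, inequality \eqref{eq:u} and the optimality of $z_j$ give
\[
\mu_jNx_j\le\theta_jp_jN\le\theta_j\big(p_jz_j-c(z_j)+c(N)\big).
\]
We sum over $j\le J$ and apply Jensen's inequality to $c$, obtaining
\begin{equation}\label{eq:w1}
\sum_{j=1}^k\mu_jNx_j-c(N)\le\sum_{j<J}u(r_j)x_j+\rho x_J-c(J-1+\rho).
\end{equation}
Exchanging the order of summation also gives
\begin{equation}\label{eq:w2}
\sum_{j=1}^k\mu_js_{j-1}=\sum_{i=1}^kx_i\sum_{j>i}\mu_j=\sum_{i<J}\big(1-u(r_i)\big)x_i .
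\end{equation}
By adding \eqref{eq:w1} and \eqref{eq:w2}, the left-hand side of (ii) is at most
\[
s_{J-1}+\rho x_J-c(J-1+\rho)=(1-\rho)\big(s_{J-1}-c(J-1)\big)+\rho\big(s_J-c(J)\big),
\]
which is at most the right-hand side of (ii).
\end{proof}

\begin{lemma}\label{lem:single}
Let $k\in[n]$, let $c:\iv{0,k}\to\mathbb R$ be convex, and suppose that $|O|\le k$ always holds. Then
\[
\E\Big[\max_{m\in\iv{0,k}}\Big\{\sum_{j\le m}Y_j-c(m)\Big\}\Big]\ge\alpha_k\,\E[g_t(O)]-\E[c(|O|)]-n\delta .
\]
\end{lemma}
\begin{proof}
Apply the rule of Lemma~\ref{lem:weights} to the random sequence $M_1,\dots,M_k$. By property (i), the weight $\mu_j\ge0$ is determined by $\F_j$, and the weights always sum to $\alpha_k$. We multiply the inequality of Lemma~\ref{lem:cert} by $\mu_j$, take expectations and sum over $j$:
\begin{equation}\label{eq:s1}
\alpha_k\,\E[g_t(O)]\le\E\Big[\sum_{j=1}^k\mu_j\big(g_t(S_{j-1})+|O|\cdot M_j\big)\Big].
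\end{equation}
The tail $a_i:=\sum_{j>i}\mu_j\ge 0$ equals $\alpha_k-\sum_{j\le i}\mu_j$, so it is determined by $\F_i$. Hence \eqref{eq:tower} and $D_i\le M_i$ give
\[
\E\Big[\sum_{j=1}^k\mu_j\,g_t(S_{j-1})\Big]
=\sum_{i=1}^k\E\big[a_i\,(g_t(S_i)-g_t(S_{i-1}))\big]
\le\sum_{i=1}^k\E[a_iM_i]
=\E\Big[\sum_{j=1}^k\mu_j\sum_{i<j}M_i\Big].
\]
We substitute this into \eqref{eq:s1}. Property (ii) holds for all $N$ at once, so we may apply it to each outcome with $N=|O|$. This yields
\begin{align*}
\alpha_k\,\E[g_t(O)]-\E[c(|O|)]
&\le\E\Big[\sum_{j=1}^k\mu_j\Big(\sum_{i<j}M_i+|O|\cdot M_j\Big)-c(|O|)\Big]\\
&\le\E\Big[\max_{m\in\iv{0,k}}\Big\{\sum_{j\le m}M_j-c(m)\Big\}\Big].
\end{align*}
By Proposition~\ref{prop:run}, replacing each $M_j$ with $Y_j$ lowers the last expression by at most $k\,\E[Z]\le n\delta$.
\end{proof}

\section{Partially Adaptive Approximation Algorithm}\label{sec:partial}

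In some applications the budget has to be split in advance. We show that the guarantee of \cite{AFV} can be improved under this restriction too. The policy is their greedy allocation scheme, with the increments estimated by our scores.

For each round $t$, simulate $q$ greedy runs and let $\tilde y_{t,j}$ be the average of their $j$-th scores. Choose $b_1,\dots,b_T\in\iv{0,n}$ with sum $B$ so as to maximize $\sum_t\sum_{j\le b_t}\tilde y_{t,j}$. Since $\tilde y_{t,j}$ is non-increasing in $j$, this amounts to taking the $B$ largest averages. Then, in each round $t$, select the first $b_t$ items of a greedy run.

\subsection{Approximation Factor}

The function $\varphi\mapsto\tan\varphi+\sec\varphi-\varphi$ increases from $1$ to $\infty$ on $[0,\pi/2)$. Let $\varphi^*$ be the point where it equals $2$, and put $\beta:=1-\cos\varphi^*$. At $\varphi=0.908$ the function is below $1.999$, so $\beta>1-\cos0.908>0.384$.

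\begin{theorem}\label{thm:partial}
If all objective functions are strongly adaptive submodular, the partially adaptive policy above is $(\beta-\epsilon)$-approximate. It runs in time polynomial in the size of $I$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
The running time is bounded as in Theorem~\ref{thm:main}. For a greedy run in round $t$, write $\bar M_{t,j}:=\E[M_j]$ and $\bar Y_{t,j}:=\E[Y_j]$. By adaptive submodularity, $\bar M_{t,j}$ is non-increasing in $j$. Sort all the numbers $\bar M_{t,j}$ as $x_1\ge\dots\ge x_{nT}$, breaking ties in favor of smaller $j$, and put $A_h:=C+x_1+\dots+x_h$.

\begin{enumerate}
\item \emph{An upper bound on the optimum.} Fix $h\in\iv{0,B-1}$. The first $h$ numbers consist of a prefix $\bar M_{t,1},\dots,\bar M_{t,j_t}$ from each round $t$. Let $A_{h,t}:=C_t+\sum_{j\le j_t}\bar M_{t,j}$, so that $\sum_tA_{h,t}=A_h$. By \eqref{eq:tower}, $\E[f_t(S_{j_t})]\le A_{h,t}$. It follows that
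\[
\OPT_t(k)\le A_{h,t}+k\,x_{h+1}\qquad\text{for all integers }k\ge0 .
\]
Indeed, for $j_t<n$ we use Lemma~\ref{lem:cert} with $j=j_t+1$ and $\bar M_{t,j_t+1}\le x_{h+1}$, and for $j_t=n$ we use monotonicity.

In round $t$, an optimal multi-round policy acts as a randomized single-round policy, with the earlier rounds serving as its random choices. It selects $d_t$ items in expectation, where $\sum_td_t\le B$. We apply Lemma~\ref{lem:blocks} below to each round and sum. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:p1}
\OPT\le A_h+Bx_{h+1}+\sqrt{2A_h\cdot Bx_{h+1}} .
\end{equation}

\item \emph{We have $A_B\ge\beta\cdot\OPT$.} Let $a_h:=A_h/\OPT$. We may assume $a_B<1$. With $\xi:=B(a_{h+1}-a_h)$, inequality \eqref{eq:p1} reads $(\sqrt\xi+\sqrt{a_h/2})^2\ge1-a_h/2$. Therefore
\[
\xi\ge\Big(\sqrt{1-a_h/2}-\sqrt{a_h/2}\Big)^2=\psi(a_h),\qquad\text{where }\psi(a):=1-\sqrt{a(2-a)} .
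\]
The function $\psi$ is positive and decreasing on $[0,1)$, so the integral of $1/\psi$ over $[a_h,a_{h+1}]$ is at least $1/B$. Write $a_B=1-\cos\varphi$ with $\varphi\in[0,\pi/2)$. Summing over $h$ and substituting $a=1-\cos\omega$, we get
\[
1\le\int_0^{a_B}\frac{da}{\psi(a)}=\int_0^\varphi\frac{\sin\omega}{1-\sin\omega}\,d\omega=\tan\varphi+\sec\varphi-\varphi-1 .
\]
Hence $\varphi\ge\varphi^*$ and $a_B\ge\beta$.

\item \emph{The policy collects almost $A_B$.} Let $Z':=\sum_{t,j}|\tilde y_{t,j}-\bar Y_{t,j}|$. Then $\E[Z']\le nT\Lambda/\sqrt q\le nT\delta$. Let $(b'_t)_t$ be the allocation corresponding to $x_1,\dots,x_B$. By \eqref{eq:tower}, Proposition~\ref{prop:run} and the choice of $(b_t)_t$, the value of the policy, given its simulations, is at least
\[
C+\sum_t\sum_{j\le b_t}\bar Y_{t,j}-B\delta
\ \ge\ C+\sum_t\sum_{j\le b'_t}\bar Y_{t,j}-2Z'-B\delta
\ \ge\ A_B-2Z'-2B\delta .
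\]
\end{enumerate}
Since $B<nT$, the expected value is at least $A_B-4nT\delta\ge(\beta-\epsilon)\OPT$.
\end{proof}

\subsection{A Technical Lemma}

The following lemma refines the block decomposition of \cite[Lemma 1]{AFV} by shifting the blocks at random and optimizing their length.

\begin{lemma}\label{lem:blocks}
Let $f_t$ be strongly adaptive submodular, and let $A,x\ge0$ satisfy $\OPT_t(k)\le A+kx$ for all integers $k\ge0$. If $O$ is the output of a possibly randomized single-round policy and $d:=\E[|O|]$, then $\E[f_t(O)]\le A+dx+\sqrt{2Adx}$.
\end{lemma}
\begin{proof}
Fix $k\ge1$ and $h\in\iv{0,k-1}$. Split the selected items, in order of selection, into the first $h$ items and subsequent blocks of $k$ items. The first $h$ items have expected value at most $A+hx$. The block with index $i\ge0$ is non-empty exactly when $|O|>h+ik$. This event is determined by the random choices of the policy and its observations before the block. By Definition~\ref{def:strong}, the block therefore adds at most $\Prob[|O|>h+ik]\cdot(A+kx)$ in expectation. We average over $h$, using $\sum_{h=0}^{k-1}\sum_{i\ge0}\Prob[|O|>h+ik]=d$, and obtain
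\[
\E[f_t(O)]\le A+\frac{(k-1)x}2+\frac dk(A+kx)=A+dx+\frac{(k-1)x}2+\frac{Ad}k .
\]
If $Ad=0$, take $k=1$. If $x=0$, let $k\to\infty$. Otherwise take $k=\lceil\sqrt{2Ad/x}\,\rceil$, for which each of the last two terms is at most $\sqrt{Adx/2}$.
\end{proof}

\section{Budget-adaptivity Gap}

The \emph{budget-adaptivity gap} of an instance is $\OPT$ divided by the largest value of a partially adaptive policy. It is at most $2$ under strong adaptive submodularity \cite{AFV}. We show that no constant bound holds without that assumption. Thus the assumption cannot be dropped from Theorem~\ref{thm:partial}, and an adaptive allocation of the budget is necessary for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gap}
The supremum of the budget-adaptivity gap, over instances with $T$ rounds and monotone adaptive submodular objective functions, is exactly $T$.
\end{theorem}
\begin{proof}
We have $\OPT\le\sum_t\OPT_t(B)$. A partially adaptive policy obtains at least $\max_t\OPT_t(B)$ by giving $\min\{n,B\}$ units to the best round. So the gap is at most $T$.

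For the lower bound, fix $p\in(0,1)$ and let $B:=n+T-1$. In each round, all items are \emph{good} with probability $p$, and otherwise all items are \emph{bad}. Let $f_t(S)=|S|$ in the first case and $f_t(S)=\min\{|S|,1\}$ in the second. This function is monotone, and we can take $\lambda=\Lambda=1$. Before any observation, every item has increment $1$. The first observation reveals the state. From then on, every unselected item has increment $1$ in a good round and $0$ in a bad round. Hence $f_t$ is adaptive submodular.

Selecting $b_t$ items in round $t$ yields at most $1+pb_t$ in expectation, so every partially adaptive policy has value at most $T+pB$. Now consider the policy that selects one item per round until it finds a good round, and then selects all the remaining items of that round. It uses at most $T-1+n=B$ units, and its value is at least $(1-(1-p)^T)\,n$. The gap is therefore at least
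\[
\frac{(1-(1-p)^T)\,n}{T+p(n+T-1)} .
\]
As $n\to\infty$ this tends to $(1-(1-p)^T)/p$, which tends to $T$ as $p\to0$.
\end{proof}

\section{Conclusions}

The approximation threshold of SBMSm is $1-1/e$, the same as for a single deterministic round, and ordinary adaptive submodularity suffices to reach it. The reason is that greedy selection makes the value of the remaining budget concave, and also satisfies a sharp guarantee against every convex cost.

Our results do not determine the power of partially adaptive policies under strong adaptive submodularity. Their best polynomial-time factor lies between $0.384$ and $1-1/e$, and the exact budget-adaptivity gap in that setting remains open. We have also made no attempt to minimize the number of samples, which would matter in an implementation.

\begin{thebibliography}{99}

\bibitem{AN}
A.~Asadpour and H.~Nazerzadeh.
Maximizing stochastic monotone submodular functions.
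\emph{Management Science}, 62(8):2374--2391, 2016.

\bibitem{AFV}
V.~Auletta, D.~Ferraioli, and C.~Vinci.
Stochastic multi-round submodular optimization with budget.
arXiv:2404.13737, 2024.

\bibitem{EKM}
H.~Esfandiari, A.~Karbasi, and V.~Mirrokni.
Adaptivity in adaptive submodularity.
In \emph{COLT}, 2021. arXiv:1911.03620.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{Feldman}
M.~Feldman.
Guess free maximization of submodular and linear sums.
\emph{Algorithmica}, 83:853--878, 2021.

\bibitem{GK}
D.~Golovin and A.~Krause.
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42:427--486, 2011.

\bibitem{HFWK}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
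In \emph{ICML}, 2019. arXiv:1904.09354.

\bibitem{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In \emph{KDD}, 2003.

\bibitem{Pan}
Y.~Pan, D.~Choo, H.~Wang, M.~Tambe, A.~van Heerden, and C.~Johnson.
Adaptive multi-round allocation with stochastic arrivals.
arXiv:2605.12111, 2026.

\bibitem{SHYC}
L.~Sun, W.~Huang, P.~S.~Yu, and W.~Chen.
Multi-round influence maximization.
In \emph{KDD}, 2018. arXiv:1802.04189.

\bibitem{SVW}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
\emph{Mathematics of Operations Research}, 42(4):1197--1218, 2017.

\bibitem{TY}
S.~Tang and J.~Yuan.
Adaptive regularized submodular maximization.
arXiv:2103.00384, 2021.

\bibitem{VRM}
G.~Vulcano, G.~van Ryzin, and C.~Maglaras.
Optimal dynamic auctions for revenue management.
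\emph{Management Science}, 48(11):1388--1407, 2002.

\end{thebibliography}
\end{document}
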